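# A Short Proof of the Pareto-Optimal Trade-off for Online Conversion with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Lee, Hajiesmaili, Wierman and Tsang determined the optimal trade-off between consistency and robustness for 1-max-search and one-way trading with a predicted maximum price. We give a short, self-contained proof of their theorem. For one-way trading, we start from a single distribution of reservation prices and move part of its mass onto the prediction. Two applications of one linear inequality show that the move pays for itself. The lower bound compares a sum with an integral. The proof needs no differential equations, implicitly defined breakpoints, or Gronwall inequality.

## 1 Introduction

In online conversion, a trader sells one dollar at prices that are revealed one at a time. The dollar is indivisible in *1-max-search* and divisible in *one-way trading* [3]. Suppose the trader also receives an unreliable prediction of the highest price. Following [5, 6], an algorithm is then judged by its *consistency*, the competitive ratio under a correct prediction, and its *robustness*, the competitive ratio under an arbitrary one.

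Sun et al. [7] found the best consistency available at each robustness for both problems. Most of the difficulty lies in the upper bound for one-way trading. Their proof develops a three-case criterion for piecewise threshold functions, expressed by integral inequalities. It then checks the criterion on two families of thresholds, whose breakpoints are specified by nonlinear systems in two and four unknowns. Their lower bound uses an exchange argument and Gronwall's inequality.

Later work has extended the result. Lee et al. [4] treat $k$ indivisible units, using three families of piecewise thresholds. Elenter et al. [2] give a procedure that decides whether a prescribed profile of ratios is attainable in one-way trading. To obtain the theorem from it, one must still show that the answer is positive for every prediction. Benomar et al. [1] characterize all Pareto-optimal reservation prices for 1-max-search. This paper asks: *can the optimal trade-off be proved from one explicit construction and a few lines of calculation?*

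**Contributions.** We give such a proof of the main theorem of [7], over its full range of parameters. Let $\theta>1$ be the ratio of the largest to the smallest possible price. For $1<\gamma\le\theta$, put

$$
q=q(\gamma)=1-\frac1\gamma\ln\frac{\theta-1}{\gamma-1}. \tag{1}
$$

Let $\alpha^*$ be the root of $(\alpha-1)e^{\alpha}=\theta-1$, so that $q\ge0$ exactly when $\gamma\ge\alpha^*$.

**Main Theorem** (Sun et al. [7]). *The least consistency $\eta$ of a $\gamma$-robust deterministic algorithm is*

$$
\begin{aligned}
\eta&=\theta/\gamma &&\text{for 1-max-search, } \gamma\in[\sqrt\theta,\theta],\\
\eta&=\frac{\theta}{\theta/\gamma+(\theta-1)q} &&\text{for one-way trading, } \gamma\in[\alpha^*,\theta].
\end{aligned}
$$

*In both problems it is attained by an online threshold-based algorithm.*

The parameter $\lambda\in[0,1]$ of [7] parametrizes exactly these ranges of $\gamma$. Section 3 proves the upper bounds and Section 4 the lower bounds.

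The main new step is the argument of Section 3.3, which derives the guarantee for every prediction from that for the largest one. The starting distribution comes from the threshold that [7] uses for the largest prediction. Selling a lump at the predicted price also occurs in [2, 4]. Viewing a fractional trader as a random reservation price, and measuring the return against a crash to the lowest price, are ideas of El-Yaniv et al. [3]. The 1-max-search case was already simple and is included for completeness. Our thresholds differ from those of [7], so Appendix A, which the Main Theorem does not need, verifies the original ones as well.

## 2 Problem statement and threshold algorithms

**The online conversion problem.** Scale the prices to lie in $[1,\theta]$. An instance is a sequence $v_1,\dots,v_N$. On seeing $v_n$, the trader irrevocably sells an amount $x_n\ge0$ of the remaining dollar and receives $v_nx_n$. In 1-max-search, $x_n\in\{0,1\}$. The trader learns $N$ only at the last step, when everything left is sold at $v_N$. The offline optimum is $V=\max_n v_n$.

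A prediction $P\in[1,\theta]$ of $V$ is given in advance. An algorithm is *$\gamma$-robust* if its return is always at least $V/\gamma$. It is *$\eta$-consistent* if its return is at least $V/\eta$ whenever $V=P$.

**Online threshold-based algorithms.** An online threshold-based algorithm (OTA) [7, 8] is given by a nondecreasing function $\phi:[0,1]\to[1,\theta]$. Identify the dollar with $[0,1]$. The part $w$ is sold at the first price that is at least $\phi(w)$, or at the last step if there is no such price. Equivalently, having sold $w$, the algorithm sells the largest $x$ maximizing $v_nx-\int_w^{w+x}\phi(u)\,du$. A constant $\phi$ gives an algorithm for 1-max-search.

We describe $\phi$ by the random variable $T=\phi(W)$, with $W$ uniform on $[0,1]$. Every distribution on $[1,\theta]$ arises in this way, by taking $\phi$ to be its quantile function. The probability is only notation, and the algorithm is deterministic.

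## 3 Robustness and consistency

### 3.1 A sufficient condition

Write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$, and define

$$
G_T(v)=1+\mathbb E[T-1;\ T\le v].
$$

**Lemma 3.1.** *On an instance with maximum price $V$, the OTA given by $T$ returns at least $G_T(V)$.*

*Proof.* A part $w$ with $\phi(w)\le V$ is sold at a price of at least $\phi(w)$. Every other part is sold at a price of at least $1$. Integrate over $w$. ∎

For each prediction $P$, it therefore suffices to find $T$ with $G_T(v)\ge v/\gamma$ on $[1,\theta]$ and $G_T(P)\ge P/\eta$.

If $P<\eta$, the second condition is automatic, so we can reuse the algorithm for the prediction $\eta$. **For the rest of this section we assume $P\ge\eta$.**

### 3.2 1-max-search

Let $\gamma\in[\sqrt\theta,\theta]$ and $\eta=\theta/\gamma$. Choose a reservation price $\Phi$ in the range identified in [1]:

$$
\max\{\eta,P/\eta\}\le\Phi\le\min\{P,\gamma\}. \tag{2}
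$$

The range is nonempty because $1\le\eta\le\gamma$ and $\eta\le P\le\eta\gamma$.

**Theorem 3.2.** *The OTA with reservation price $\Phi$ is $\gamma$-robust and $\eta$-consistent.*

*Proof.* If $V<\Phi$, the return is at least $1\ge V/\gamma$. If $V\ge\Phi$, it is at least $\Phi\ge\eta\ge V/\gamma$. If $V=P$, then $V\ge\Phi$ and the return is at least $\Phi\ge P/\eta$. ∎

### 3.3 One-way trading

Let $\gamma\in[\alpha^*,\theta]$, and define $\eta$ by

$$
\frac\theta\eta=\frac\theta\gamma+(\theta-1)q. \tag{3}
$$

Let $T$ have density $\frac1{\gamma(t-1)}$ on $[\gamma,\theta)$ and an atom of mass $q$ at $\theta$. By (1), the total mass is $1$. Since $t-1$ times the density is the constant $1/\gamma$, the function $G=G_T$ satisfies

$$
G(v)=\max\{1,v/\gamma\}\quad(v<\theta),\qquad G(\theta)=\mathbb E[T]=\theta/\eta. \tag{4}
$$

We have $1\le\eta\le\gamma$, because $T\le\theta$ and $q\ge0$. In particular, $G(v)\ge v/\gamma$ on all of $[1,\theta]$.

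Given the prediction $P$, put $Q=\gamma P/\eta$, so that $Q\ge\max\{P,\gamma\}$. Move both the atom and the mass in $[P,Q]$ to $P$:

$$
T_P=\begin{cases}P&\text{if } P\le T\le Q\text{ or }T=\theta,\\ T&\text{otherwise.}\end{cases} \tag{5}
$$

**Theorem 3.3.** *The OTA given by $T_P$ is $\gamma$-robust and $\eta$-consistent.*

The reason for this choice of $Q$ is that a trader who has secured $P/\eta$ stays $\gamma$-robust until the price passes $Q$. The sales planned for $[P,Q]$ can thus be brought forward to $P$. They then earn less, and we show that the early sale of the atom covers the loss.

*Proof.* Write $G_P=G_{T_P}$. The distribution below $P$ is unchanged, so $G_P(v)=G(v)\ge v/\gamma$ for $v<P$. For $v\ge P$ we prove

$$
G_P(v)\ge\max\{v,Q\}/\gamma. \tag{6}
$$

Since $Q/\gamma=P/\eta$, Lemma 3.1 then gives both guarantees.

**Case I: $Q\ge\theta$.** Here $T_P=\min\{T,P\}\ge PT/\theta$. By (4), $G_P(v)=\mathbb E[T_P]\ge P/\eta=Q/\gamma$, which is (6).

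**Case II: $Q<\theta$.** The event $T_P\le v$ consists of the atom of $T$ and the continuous part of $T$ up to $\max\{v,Q\}$. Hence

$$
G_P(v)=\frac{\max\{v,Q\}}\gamma+q(P-1)-\ell,
\qquad\text{where }\ell=\mathbb E[T-P;\ P<T\le Q].
$$

It remains to show that $\ell\le q(P-1)$.

Let $1\le a\le b\le\theta$ with $b>1$. The linear inequality $t-a\le\frac{b-a}{b-1}(t-1)$ holds at $t=1$ and at $t=b$, hence between them. Taking expectations over $a<T\le b$ gives

$$
\mathbb E[T-a;\ a<T\le b]\le\frac{b-a}{b-1}\bigl(G(b)-G(a)\bigr). \tag{7}
$$

First take $(a,b)=(P,Q)$. Since $G(Q)=P/\eta$ and $G(P)\ge1$,

$$
\ell\le\frac{Q-P}{Q-1}\Bigl(\frac P\eta-1\Bigr).
$$

Next take $(a,b)=(\theta/P,\theta)$. The left side of (7) is then at least $\mathbb E[T-a]$, and $G(a)\ge a/\gamma$. Therefore

$$
\frac P\eta-1=\frac P\theta\,\mathbb E\Bigl[T-\frac\theta P\Bigr]
\le\frac{P-1}{\theta-1}\Bigl(\frac\theta\eta-\frac\theta{\gamma P}\Bigr)
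=\frac{P-1}{\theta-1}\cdot\frac{\theta(Q-1)}{\gamma P}.
$$

Substituting the second bound into the first and using (3),

$$
\ell\le\frac{P-1}{\theta-1}\cdot\frac{\theta(Q-P)}{\gamma P}
=\frac{P-1}{\theta-1}\Bigl(\frac\theta\eta-\frac\theta\gamma\Bigr)=q(P-1).
\qquad\blacksquare
$$

The proof does not need the threshold function itself, but it has a closed form. With $\psi(w)=1+(\theta-1)e^{\gamma(w-1)}$, the quantile function of $T_P$ is

$$
\phi_P(w)=\begin{cases}\min\{P,\ 1+(\gamma-1)e^{\gamma w}\}&\text{if }\psi(w)\le\gamma P/\eta,\\ \psi(w)&\text{otherwise.}\end{cases}
$$

## 4 Pareto-optimality of the trade-off

The next two theorems match Theorems 3.2 and 3.3, and so complete the proof of the Main Theorem. In both, $1<\gamma\le\theta$ and the algorithm need not be an OTA.

**Theorem 4.1.** *If a deterministic algorithm for 1-max-search is $\gamma$-robust and $\eta$-consistent, then $\eta\ge\theta/\gamma$.*

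**Theorem 4.2.** *If an algorithm for one-way trading is $\gamma$-robust and $\eta$-consistent, then $\gamma\ge\alpha^*$ and $\theta/\eta\le\theta/\gamma+(\theta-1)q$.*

As in [7], both proofs fix the prediction $P=\theta$ and use the rise-and-crash instances of [3]. Robustness bounds each sale price in terms of the return already secured, an observation also used in [4]. We turn this directly into a bound on the amount sold.

**Proof of Theorem 4.1.** The case $\gamma=\theta$ is trivial. Otherwise take $v\in(\gamma,\theta]$. On the instance $(v,1)$, robustness forces a sale at $v$. The algorithm therefore also sells at $v$ on the instance $(v,\theta)$, where the prediction is correct. Thus $\eta\ge\theta/v$. Let $v\downarrow\gamma$. ∎

**Proof of Theorem 4.2.** A $\gamma$-robust algorithm is $\gamma$-consistent, so we may assume $\eta\le\gamma$.

Fix $m\ge1$, and put $c=\theta^{1/m}$ and $v_n=c^n$. Let $x_n$ be the amount sold at $v_n$ on the instance $(v_1,\dots,v_m,1)$. Since the algorithm is online, its return on $(v_1,\dots,v_n,1)$ is

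$$
R_n=1+\sum_{j=1}^n(v_j-1)x_j.
$$

Set $R_0=v_0=1$. Robustness gives $v_n\le\gamma R_n$ for all $n$, and consistency gives $R_m\ge\theta/\eta$. For $r\in[R_{n-1},R_n]$ we thus have $v_n=cv_{n-1}\le\min\{c\gamma r,\theta\}$. Consequently

$$
1\ge\sum_{n=1}^m x_n=\sum_{n=1}^m\frac{R_n-R_{n-1}}{v_n-1}
\ge\int_1^{\theta/\eta}\frac{dr}{\min\{c\gamma r,\theta\}-1}.
$$

Let $m\to\infty$, so that $c\to1$. The integrand is at most $1/(\gamma-1)$, so we may pass to the limit. Splitting the integral at $r=\theta/\gamma$ gives

$$
1\ge\frac1\gamma\ln\frac{\theta-1}{\gamma-1}+\frac{\theta/\eta-\theta/\gamma}{\theta-1}.
$$

That is, $(\theta-1)q\ge\theta/\eta-\theta/\gamma\ge0$, which proves both claims. The same proof covers randomized algorithms, with $x_n$ and the returns replaced by their expectations. ∎

## 5 Concluding remarks

The lower bound for one-way trading uses only the prediction $P=\theta$, and the distribution $T$ meets it by construction. The substance of the theorem is that no smaller prediction is harder. The move (5) and inequality (7) establish this directly. We have not examined whether a similar move shortens the analysis of $k$-search in [4], where mass can be moved only in multiples of $1/k$.

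## Appendix A The original thresholds

Here we check that the particular thresholds of [7] have the same guarantees. Their Pareto-optimality then follows from Section 4.

**1-max-search.** The reservation price of [7] is $\eta$ for $P<\eta$ and $\gamma$ for $P\ge\gamma$, and Section 3 covers both choices. For $\eta\le P<\gamma$ it is $\Phi=\lambda\gamma+(1-\lambda)P/\eta$, where $\lambda\gamma+1-\lambda=\eta$. As a convex combination, $\Phi$ lies in $[P/\eta,\gamma]$. Since $P/\eta\ge1$, it also lies in $[\eta,P]$. So (2) holds.

**One-way trading.** Put $R(w)=1+\int_0^w(\phi(u)-1)\,du$. The threshold $\phi$ of [7] has one of the following two forms. As there, we take the breakpoints to be given solutions of the stated equations.

- For $P<M$, it equals $1+(\eta-1)e^{\eta w}$ on $[0,\beta)$ and $\psi$ on $[\beta,1]$, where
$$M=1+(\eta-1)e^{\eta\beta},\qquad \psi(\beta)=\gamma M/\eta.$$
- For $P\ge M$, it equals $1+(\gamma-1)e^{\gamma w}$ on $[0,\beta_1)$, then $M_1$ on $[\beta_1,\beta_1')$, then $1+(M_1-1)e^{\eta(w-\beta_1')}$ on $[\beta_1',\beta_2]$, and $\psi$ on $(\beta_2,1]$, where
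$$1+(\gamma-1)e^{\gamma\beta_1}=\max\{M_1,\gamma\},\quad M_1=\eta R(\beta_1'),\quad \phi(\beta_2)=P,\quad \psi(\beta_2)=\min\{\gamma P/\eta,\theta\}.$$

On an exponential piece of rate $a\in\{\eta,\gamma\}$, the function $\phi-aR$ has derivative zero. Read from left to right, starting with $R(0)=1$, the equations make it vanish at the left end of each nonempty exponential piece. Hence $\phi=aR$ on that piece. On the flat piece, $\phi=M_1\le\gamma R(\beta_1)$. Thus $\phi\le\gamma R$ everywhere.

Also $\gamma R(1)\ge\theta$. Indeed, if the piece $\psi$ is nonempty, then $\gamma R(1)=\psi(1)=\theta$. Otherwise $\beta_2=1$ and $\gamma R(1)=\gamma P/\eta\ge\theta$.

By Lemma 3.1, the return is at least $R(w)$, where $w$ is the length of the interval $\{\phi\le V\}$. If $w=1$, then $V\le\theta\le\gamma R(w)$. Otherwise $V\le\phi(w+)\le\gamma R(w)$. This proves robustness.

Consistency is automatic for $P<\eta$. For $V=P\ge\eta$, we have $P=\phi(u)$ at some point $u$ of the piece of rate $\eta$, so the return is at least $R(u)=P/\eta$. ∎
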